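# Mirror-Stratifiable Regularizers with an Ideal Design Are Spectral

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Lasso, the group Lasso and the nuclear norm, uncorrelated features are ideal in two respects: every signal satisfies the irrepresentable condition, and the asymptotic excess risk depends on the signal only through its model. We determine all mirror-stratifiable regularizers, finite and bounded below, for which some design has these two properties. No symmetry, smoothness or homogeneity is assumed. After an affine change of variables, they are exactly the support functions of well-centred polytopes, applied to the spectrum defined by an isoparametric foliation. This is a converse to the standard construction of such regularizers by spectral lifting. Besides coordinates, group norms and matrix-type spectra, a single further family occurs. It is built from Clifford matrices and contains regularizers with a closed-form proximal map that are not lifts by any group. When the models of a norm are totally ordered and carry at least five nonzero risk levels, the norm must be the sum or the maximum of generalized singular values.

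## 1 Introduction

**Regularized least squares.** Let $(x_i,y_i)$ be i.i.d. in $\mathbb R^p\times\mathbb R$ with finite fourth moments. We call $C=\mathbb E[xx^\top]$ the *design*, assume it is invertible, and set $w_0=C^{-1}\mathbb E[yx]$. For a convex regularizer $R$, consider
$$\widehat w_n\in\operatorname*{Argmin}_w\ \lambda_nR(w)+\frac1{2n}\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2,$$
where $\lambda_n\to0$ and $\lambda_n\sqrt{n/\log\log n}\to\infty$. Fadili, Garrigos, Malick and Peyré (2019) analyse this estimator for mirror-stratifiable $R$ through the dual certificate
$$\eta_0=\operatorname{argmin}\{\langle C^{-1}\eta,\eta\rangle:\eta\in\partial R(w_0)\}.$$
They prove that, almost surely for large $n$, the model of $\widehat w_n$ lies between that of $w_0$ and a larger one determined by $\eta_0$. The two coincide under the irrepresentable condition
$$\eta_0\in\operatorname{ri}\partial R(w_0).\tag{IC}$$
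Their Proposition 2 and Lemma 1 also give $(\widehat w_n-w_0)/\lambda_n\to-C^{-1}\eta_0$. Hence the excess risk, divided by $\lambda_n^2$, tends almost surely to
$$\mathcal E_C(w_0)=\langle C^{-1}\eta_0,\eta_0\rangle .$$

**The most favourable design.** That work measures what is lost when features are correlated. The implicit benchmark is $C=I$, where the certificates of the $\ell_1$ and nuclear norms are $\operatorname{sign}(w_0)$ and $UV^\top$. There (IC) holds for every signal, and $\mathcal E_I(w_0)$ is the sparsity or the rank. We ask which other regularizers have such a benchmark. *For which $R$ is there a design under which (IC) always holds and all signals in a model are equally hard to learn?*

**Recovering a spectrum from the certificates.** Mirror-stratifiability is a weak-looking condition, and its strata need not even be manifolds. Nevertheless, we show that the certificates of such a regularizer behave like partial isometries and produce a singular value decomposition of every vector. Vectors with the same singular values then form smooth manifolds with constant principal curvatures. Geometers have classified these manifolds, so the question has a complete answer.

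**Paper organization.** Section 2 defines ideal designs and spectra. Section 3 states the classification and compares it with earlier work. Section 4 gives the steps of the proof, which are completed in the supplementary material. Section 5 describes one of the new regularizers.

## 2 Low-complexity models and spectra

**Mirror-stratifiable regularizers.** A *stratification* is a finite partition in which any part that meets the closure of another is contained in that closure. The parts, called strata or models, are ordered by $M\le M'$ when $M\subset\operatorname{cl}M'$. Put $\mathcal J_R(S)=\bigcup_{w\in S}\operatorname{ri}\partial R(w)$.

Following Fadili, Malick and Peyré (2018), $R$ is *mirror-stratifiable* if $\operatorname{dom}\partial R$ and $\operatorname{dom}\partial R^*$ have stratifications between which $\mathcal J_R$ is an order-reversing bijection with inverse $\mathcal J_{R^*}$. Since the strata cover both domains, this implies:

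**(E)** Every $\eta\in\operatorname{dom}\partial R^*$ lies in some $\operatorname{ri}\partial R(w)$, and every $w\in\operatorname{dom}\partial R$ lies in some $\operatorname{ri}\partial R^*(\eta)$.

**Definition 1.** A design $C\succ0$ is *ideal* for $R$ if (IC) holds for every $w_0$ and $\mathcal E_C$ is constant on each stratum.

**Example 1.** The identity is ideal for the $\ell_1$, $\ell_\infty$, $\ell_1$-$\ell_2$ and nuclear norms. The design $D^\top D+\mathbf 1\mathbf 1^\top$ is ideal for the one-dimensional total variation $\|Dw\|_1$.

**Spectral systems.** The notion of spectrum we need does not refer to a group.

**Definition 2.** A *spectral system* of rank $r$ consists of:

- a compact connected smooth submanifold $L\subset\mathbb R^p$ of codimension $r$, possibly a point, on which $\|\cdot\|$ is constant;
- a smooth family of linear isometries $\iota_q$ from $\mathbb R^r$ onto the normal space of $L$ at $q$.

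We require that, for each $x\in\mathbb R^r$, the derivative of $q\mapsto\iota_qx$ maps $T_qL$ into itself and has eigenvalues independent of $q$.

This says that $L$ is *isoparametric* in the sense of Terng (1985). The spaces $\iota_q\mathbb R^r$ are called *sections*, and the sets $L_x=\{\iota_qx:q\in L\}$ are called *leaves*. We use three classical facts (Terng, 1985, 1986; Palais and Terng, 1988, Chapters 6 and 8). There is a finite reflection group $W$ on $\mathbb R^r$ such that:

- **(T1)** The leaves are compact submanifolds covering $\mathbb R^p$. Two leaves $L_x,L_{x'}$ coincide if $x'\in Wx$ and are disjoint otherwise.
- **(T2)** $\iota_q^\top L_x=\operatorname{conv}(Wx)$ for all $q$ and $x$.
- **(T3)** Every vector normal to a leaf at $w$ lies in a section containing $w$.

The *spectrum* of $w\in L_x$ is $\sigma(w)=x$, defined up to $W$.

**Example 2.** The following are spectral systems, and so are their orthogonal products.

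1. A coordinate, with $\sigma(w)=w$ on $\mathbb R$.
2. A group of coordinates, with $\sigma(w)=\|w\|$.
3. The orbits of the isotropy representation of an irreducible symmetric space. This covers eigenvalues of traceless symmetric or Hermitian matrices and singular values of real, complex or quaternionic matrices.
4. The Clifford systems of Ferus, Karcher and Münzner (1981). Take symmetric matrices $Q_0,\dots,Q_m$ on $\mathbb R^{2l}$ with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$, where $m\ge1$ and $l\ge m+2$. Put $\pi(w)=(\langle Q_iw,w\rangle)_i$. The spectrum is
$$\sigma_{1,2}(w)=\sqrt{(\|w\|^2\pm\|\pi(w)\|)/2},$$
and $W$ is the group of signed permutations of $\mathbb R^2$.

## 3 Main results

Our standing hypothesis is
$$R:\mathbb R^p\to\mathbb R\ \text{ is convex and bounded below.}\tag{H}$$
A design $C$ is ideal for $R$ exactly when the identity is ideal for $R\circ C^{-1/2}$, so we take $C=I$.

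Write $h_P$ for the support function of a set $P$. We call a polytope *well-centred* if it contains the origin and each of its faces, the polytope included, has its point of least norm in its relative interior.

### 3.1 Regularizers with an ideal design

**Theorem 1.** *Under* (H), *the following are equivalent.*

*(a) $R$ is mirror-stratifiable and the identity is an ideal design for it.*

*(b) There are a spectral system, a $W$-invariant well-centred polytope $P\subset\mathbb R^r$, a point $w^\star$ and a constant $c$ such that*
$$R(w)=c+h_P\big(\sigma(w-w^\star)\big).$$

Known classification theorems turn this into a list.

**Corollary 1.** *The spectral system in Theorem 1 is an orthogonal product of systems from Example 2.*

Indeed, a compact isoparametric submanifold is a product of a point and of full irreducible ones (Terng, 1985). Those of rank one are spheres. Those of rank at least three are of type 3 (Thorbergsson, 1991). Those of rank two are isoparametric hypersurfaces of spheres, and are of type 3 or 4 by a classification due to many authors and completed by Miyaoka (2013) and Chi (2020). These results are not used in the proofs of our theorems.

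**Remark 1 (No hypothesis can be dropped).** In the plane, the leaves of a spectral system are points or concentric circles. So (b) fails for each of the following functions.

- The $\ell_4$ norm is mirror-stratifiable and satisfies (IC), but its risk is not constant on strata.
- The distance to the $\ell_4$ ball is mirror-stratifiable, with the interior, boundary and exterior as strata. Its risk is constant on each, but (IC) fails on the boundary.
- The norm with dual ball $\{\|\eta\|_2\le1,\ \|\eta\|_\infty\le0.8\}$ satisfies (IC), and its risk takes three values. It violates (E).

### 3.2 Totally ordered models

Complexity is often measured by one integer, such as the sparsity or the rank. The polytope is then almost determined.

**Theorem 2.** *Let $R$ be a norm satisfying (a), with totally ordered strata, and let $r$ be the number of nonzero values of $\mathcal E_I$. Then $R=h_P\circ\sigma$ for a regular polytope $P$ of dimension $r$. If $r\ge5$, then in a suitable orthonormal basis of $\mathbb R^r$, $R$ is a multiple of*
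$$\|\sigma(w)\|_1\qquad\text{or}\qquad\|\sigma(w)\|_\infty .$$

The Lasso, the group Lasso and the nuclear norm are the first alternative for systems built from types 1, 2 and 3.

### 3.3 Relation to previous results

Lifts of polyhedral functions to matrices are known to be mirror-stratifiable (Daniilidis et al., 2014; Fadili et al., 2018). Their subdifferentials and faces are understood for all systems of type 3 (Lewis, 2000; Biliotti et al., 2013). Our implication (b)⇒(a) adapts this line of work to systems without a group. The main contribution is (a)⇒(b), for which we know no precedent. Axiomatic frameworks such as those of Lewis (1996) and Gowda (2019) postulate a spectrum and a trace inequality, whereas here both are derived.

The closest classifications assume symmetry. Madden and Robertson (1995) classify convex bodies whose symmetry group is transitive on flags of faces, and Barnum and Hilgert (2019) use this to characterize Jordan state spaces. Theorem 2 obtains a regular polytope without assuming any symmetry. Section 5 shows that a transitive group need not exist.

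Some steps of the proof have antecedents. Burger et al. (2016) and Bungert et al. (2021) decompose signals into solutions of $e\in\partial R(e)$ along gradient flows of one-homogeneous functionals, and Proposition 1 is in that spirit. Lemma 3 is an estimate of the kind introduced by Federer (1959) for sets of positive reach. Reading principal curvatures off focal points is a standard device for smooth equidistant foliations (see Alexandrino and Radeschi, 2015). In our setting the foliation has to be constructed and its smoothness proved.

## 4 Outline of the proofs

Assume (a). Let $e(w)$ be the element of least norm in $\partial R(w)$, and let $E$ be the set of these certificates. We call $\|e\|^2$ the *level* of $e\in E$. There are finitely many levels. Put
$$G_e=\partial R^*(e)=\{w:e\in\partial R(w)\}.$$

**Proposition 1.** *$R$ has a minimizer. After translating it to the origin and subtracting a constant, $R=h_B$ with $B=\partial R(0)$, and the following hold.*

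*(i) $E=\{e:e\in\partial R(e)\}$, and $E$ is compact. The nonempty faces of $B$ are the sets $F_e=\partial R(e)$ for $e\in E$. Moreover $e\in\operatorname{ri}F_e\cap\operatorname{ri}G_e$.*

*(ii) For $a,b\in E$ we have $\langle a,b\rangle\le\|a\|^2$, with equality exactly when $F_b\subset F_a$. In that case we write $a\preceq b$.*

*(iii) Every $w\in\operatorname{span}B$ is uniquely of the form*
$$w=\sum_{i=1}^kt_ie_i,\qquad t_i>0,\qquad 0\prec e_1\prec\dots\prec e_k.\tag{1}$$
*Then $R(w)=\sum_it_i\|e_i\|^2$, and $e(w)=e_k$ if $w\neq0$.*

*Proof.* We use a standard fact, valid for both $R$ and $R^*$:
$$\eta\in\operatorname{ri}\partial R(w)\ \text{ and }\ \eta\in\partial R(w')\quad\Longrightarrow\quad\partial R(w)\subset\partial R(w').\tag{2}$$
It holds because $R^*-\langle w',\cdot\rangle$ is affine on $\partial R(w)$ and attains its global minimum at $\eta$.

Fix $w$ and let $e=e(w)$. By (E), $w\in\operatorname{ri}\partial R^*(\eta)$ for some $\eta$. Applying (2) to $R^*$ gives $\partial R^*(\eta)\subset G_e$. Applying it to $R$, with (IC), gives the reverse inclusion. So $w\in\operatorname{ri}G_e$. By (2) for $R^*$, the map $\partial R$ is constant on $\operatorname{ri}G_e$. Therefore
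$$\operatorname{ri}G_e=\{w':e(w')=e\},\tag{3}$$
and certificates of points on the relative boundary of $G_e$ have lower level than $e$.

Let $w_\lambda=\operatorname{prox}_{\lambda R}(w)$ and $\eta_\lambda=(w-w_\lambda)/\lambda\in\partial R(w_\lambda)$. Monotonicity gives $\langle e-\eta_\lambda,\eta_\lambda\rangle\ge0$, so
$$\|e\|^2\ge\|\eta_\lambda\|^2+\|e-\eta_\lambda\|^2 .$$
The function $\|e(\cdot)\|$ is lower semicontinuous and takes finitely many values. Hence $\|\eta_\lambda\|\ge\|e(w_\lambda)\|\ge\|e\|$ for small $\lambda$. It follows that $\eta_\lambda=e$ and $w-\lambda e\in G_e$. Thus the line $w+\mathbb Re$ lies in the affine hull of $G_e$.

For $t>0$, monotonicity gives $\langle e(w+te),e\rangle\ge\|e\|^2$, so the level does not drop along $w+\mathbb R_+e$. This ray never meets the relative boundary, so $e$ is a recession direction of $G_e$.

If $e\ne0$, then $R$ decreases linearly along $w-\mathbb R_+e$ within $G_e$. By (H) this ray reaches the relative boundary, where the level drops. Iterating, we obtain $w=w^\star+\sum_{i\le k}t_ie_i$ with $t_i>0$ and $e(w^\star)=0$. Here the $j$-th partial sum $w_j$ satisfies $e(w_j)=e_j$ and $e_{j+1}\in\partial R(w_j)$. By (2) and (3),
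$$G_0\subset G_{e_1}\subset\dots\subset G_{e_k}.$$
So $e(w)$ is a subgradient at every minimizer. After the normalization,
$$R(w)=\langle e(w),w\rangle\le h_B(w)\le R(w).$$

Now $G_e$ is a closed cone with recession direction $e$, so $e\in\partial R(e)$. Conversely, if $e\in\partial R(e)$, then $\langle\eta,e\rangle=\|e\|^2$ on $\partial R(e)$, so $e(e)=e$. The rest of (i) follows from (E), (IC), (3) and the closedness of the graph of $\partial R$.

Assertion (ii) restates $R(a)=\|a\|^2$, since $b\in F_a$ is equivalent to $F_b\subset F_a$.

Since $0\in\operatorname{ri}B$, we have $G_0=(\operatorname{span}B)^\perp$, and the iteration above gives (1). In any such decomposition, $\partial R(w)=\bigcap_iF_{e_i}=F_{e_k}$, which gives $e(w)$ and $R(w)$. Two decompositions thus share $e_k$. They also share $t_k$: otherwise, subtracting the smaller multiple of $e_k$ leaves a vector with two different certificates. Uniqueness follows by induction. ∎

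The function $R$ is constant along $(\operatorname{span}B)^\perp$. We discard this subspace, which can be added to all sections at the end, and assume $\operatorname{span}B=\mathbb R^p\ne\{0\}$.

A *chain* is a totally ordered subset of $E\setminus\{0\}$, and $\operatorname{ch}(w)$ is the chain in (1). Let $r$ be the largest length of a chain. A *flag* is a chain of length $r$, written as a matrix $\phi=[e_1\cdots e_r]$. By (ii), its columns are independent and $\phi^\top\phi$ depends only on their levels. Fix a connected component $\Phi_0$ of the space of flags.

**Proposition 2.** *For each flag $\phi$, finitely many flags lie in $\operatorname{span}\phi$, and the cones they generate cover it. They are all reached from $\phi$ by wall crossings, each of which replaces one element by an element on the other side of the hyperplane spanned by the rest. The set $\mathcal S=\{S\in\mathrm{GL}_r:\phi S\text{ is a flag}\}$ is the same for all $\phi\in\Phi_0$.*

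**Proposition 3.** *The set $L=\{\phi\mathbf 1:\phi\in\Phi_0\}$, with $\iota_{\phi\mathbf 1}=\phi(\phi^\top\phi)^{-1/2}$, is a spectral system.*

**Proposition 4.** *In Theorem 1, (b) implies (a).*

These three propositions are proved in the supplementary material.

*Proof of Theorem 1.* Assume (a). By Propositions 1(iii) and 2, the function $R\circ\iota_q$ is piecewise linear and independent of $q$. It is therefore $h_P$ for a polytope $P\ni0$. By (T1), $P$ is $W$-invariant and $R=h_P\circ\sigma$.

Each face of $P$ has the form $\partial h_P(x)=\iota_q^\top F_e$, where $e=e(\iota_qx)$ lies in the section by Proposition 2. The point $\iota_q^\top e$ is in the relative interior of this face and is orthogonal to its direction space. So $P$ is well-centred. Proposition 4 gives the converse. ∎

*Proof of Theorem 2.* Let $e\in E$ lie in the stratum $M$, and let $M'$ be a stratum on which $\mathcal E_I=\ell>\|e\|^2$. Lower semicontinuity rules out $M'\le M$. So $M\le M'$, and $e$ is a limit of points of $M'$. By Lemma 1(b) below, $e\prec b$ for some $b$ of level $\ell$.

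Thus some chain passes through all nonzero levels, and hence every flag does. A wall crossing then replaces an element by one of the same level, which by Proposition 1(ii) is its mirror image.

Take two flags in a section. The orthogonal map sending one to the other commutes with wall crossings. It therefore permutes the flags of the section and preserves $P$. These flags correspond to the maximal chains of proper faces of $P$, so $P$ is regular. For $r\ge5$, the only centrally symmetric regular polytopes are the cube and the cross-polytope. ∎

## 5 Illustration: a Clifford nuclear norm

Take a system of type 4 and $P=[-1,1]^2$. The resulting norm is
$$R(w)=\sigma_1+\sigma_2=\sqrt{\|w\|^2+\sqrt{\|w\|^4-\|\pi(w)\|^2}}.$$
It has three models, indexed by the number of nonzero $\sigma_i$, and this number equals $\mathcal E_I$. Since $R$ is mirror-stratifiable, the consistency theorems of Fadili et al. (2019) apply to it for correlated designs as well.

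Its proximal map is explicit. Let $Q=\sum_i\pi_i(w)Q_i/\|\pi(w)\|$, or $Q=Q_0$ if $\pi(w)=0$. The orthogonal vectors $w_\pm=(w\pm Qw)/2$ have norms $\sigma_1,\sigma_2$ and lie in a common section. So $\operatorname{prox}_{\lambda R}$ soft-thresholds the lengths of $w_+$ and $w_-$.

For a concrete instance, let $u,v\in\mathbb H^2$ be quaternionic vectors, so that $p=16$, and set
$$R(u,v)^2=\|u\|^2+\|v\|^2+2\sqrt{\|u\|^2\|v\|^2-|\operatorname{Im}(u^*v)|^2}.$$
With $|u^*v|$ in place of $|\operatorname{Im}(u^*v)|$, this would be the nuclear norm of $[u\ v]$. As written, it is the case $m=3$, $l=8$, whose generic leaves are not orbits of any group of isometries (Ozeki and Takeuchi, 1975; Ferus et al., 1981).

No other foliation represents this norm as in Theorem 1. There are only two nonzero levels, so the rank would be at most two. The leaves would also lie in the level sets of $(R,\|\cdot\|)$, which are the Clifford leaves. Theorem 1 would therefore be false if it allowed only spectra defined by groups.

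## 6 Conclusion

For a mirror-stratifiable regularizer, the existence of one ideal design forces homogeneity, a singular value decomposition, and polyhedral dependence on the spectrum. This explains why the standard examples resemble one another, and it exhibits the Clifford family as the only kind of spectrum not given by a group. We have not treated singular designs, or regularizers taking the value $+\infty$, such as the trace on the semidefinite cone.

## A Supplementary material

Sections A.1 to A.3 keep the assumptions and notation of Section 4.

### A.1 Technical lemmas

For a level $\ell$, define the convex function
$$R_\ell(w)=\max\{\langle e,w\rangle:e\in E,\ \|e\|^2=\ell\}.$$
For the nuclear norm, these are the Ky Fan norms.

**Lemma 1.**

*(a) The chains with prescribed levels form a compact set. There is a constant $K$ such that $\max_i|c_i|\le K\|\sum_ic_ie_i\|$ for every chain and all real $c_i$.*

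*(b) Let $w_n\to w$. Along a subsequence, $\operatorname{ch}(w_n)$ has fixed levels and converges, together with its coefficients. The limit elements with nonzero coefficients give the decomposition (1) of $w$.*

*(c) Let $w=\sum_jt_je_j$ over a chain, with $t_j\ge0$, and let $\ell=\|e_i\|^2$. Then $R_\ell(w)=\langle e_i,w\rangle$. If $t_i>0$, then $e_i$ is the only maximizer, so $\nabla R_\ell(w)=e_i$.*

*Proof.* By Proposition 1(ii), being a chain is a closed condition. The Gram matrix of a chain is $(\min(\|e_i\|^2,\|e_j\|^2))_{ij}$. It is invertible, because the increments $e_i-e_{i-1}$, with $e_0=0$, are orthogonal and nonzero. Only finitely many such matrices occur, which proves (a). Assertion (b) follows from (a) and the uniqueness of (1).

If $e$ has level $\ell$, then $\langle e,e_j\rangle\le\min(\ell,\|e_j\|^2)=\langle e_i,e_j\rangle$ for all $j$. Equality for $j=i$ forces $e=e_i$. This proves (c). ∎

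For a chain $\psi$, let $\Sigma_\psi$ be the linear span of all chains containing $\psi$.

**Lemma 2.** *Every $u\in\Sigma_\psi$ is a linear combination of a single chain containing $\psi$, with nonnegative coefficients outside $\psi$.*

*Proof.* For $a\in E$, let $V_a$ be the direction space of $F_a$ and $\Pi_a$ the orthogonal projector onto it. Since $a\perp V_a$, we have $\Pi_ae=e-a$ for $e\succeq a$.

Every point of $F_a$ is a convex combination of $a$ and a chain above $a$. To see this, follow the ray from $a$ through the point to a proper face, and induct on dimension. Since $a\in\operatorname{ri}F_a$, every nonzero $u\in V_a$ has the form
$$u=\sum_{j=1}^mc_j(b_j-a),\qquad c_j>0,\qquad a\prec b_1\prec\dots\prec b_m.\tag{4}$$
The maximizers of $\langle u,\cdot\rangle$ on $F_a$ then form $F_{b_m}$.

Let $b\succ a$. If $u\in\Pi_aG_b$, then $b$ is one of these maximizers, so $b_m\preceq b$. The convex cone $\Pi_aG_b$ contains $b-a$ in its relative interior. Hence every vector of $V_{ab}=\operatorname{span}\Pi_aG_b$ is a vector (4) with $b_m\preceq b$, minus a multiple of $b-a$. Also, $e-a\in V_{ab}$ whenever $a\preceq e\preceq b$, because then $e\in G_b$.

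For $\psi=\{e_1\prec\dots\prec e_k\}$, it follows that
$$\Sigma_\psi\subset V_{0e_1}+V_{e_1e_2}+\dots+V_{e_{k-1}e_k}+V_{e_k}.$$
Decompose each summand as above and concatenate the chains. ∎

**Lemma 3.** *Fix a set of levels. For a chain $\psi$ with these levels put $z_\psi=\sum_{e\in\psi}e$, and let $Z$ be the set of these sums. There is $s_0>0$ such that, for every such $\psi$:*

*(i) $|\langle u,z'-z_\psi\rangle|\le\frac K2\|u\|\,\|z'-z_\psi\|^2$ for $u\in\Sigma_\psi$ and $z'\in Z$;*

*(ii) $\operatorname{dist}(z_\psi+sv,Z)\le2Ks^2$ for unit vectors $v\perp\Sigma_\psi$ and $0<s<s_0$.*

*Moreover, $\dim\Sigma_\psi$ is locally constant in $\psi$.*

*Proof.* Write $z=z_\psi$. The set $Z$ lies on a sphere about the origin.

Let $u\in\Sigma_\psi$ with $\|u\|=1/K$. By Lemmas 2 and 1(a), $z+u$ is a nonnegative combination of a chain containing $\psi$. By Lemma 1(c), $z$ maximizes $\langle z+u,\cdot\rangle$ on $Z$. Thus
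$$\langle u,z'-z\rangle\le\langle z,z-z'\rangle=\tfrac12\|z'-z\|^2 .$$
Applying this to $\pm u$ proves (i).

By Lemma 1(b) and compactness, there is $s_0$ such that, for every $w$ within $s_0$ of $Z$, $\operatorname{ch}(w)$ has a subchain with the prescribed levels. By Lemma 1(c), the sum of this subchain is the unique point of $Z$ nearest to $w$.

For $w_s=z+sv$, call this subchain $\psi_s$ and its sum $z_s$. The function $d(s)=\|w_s-z_s\|$ is Lipschitz. Where it is positive,
$$d'(s)=\langle n_s,v\rangle,\qquad n_s=(w_s-z_s)/d(s)\in\Sigma_{\psi_s}.$$
As $s\to0$ we have $\psi_s\to\psi$. By Lemmas 2 and 1(a), every cluster point of $n_s$ lies in $\Sigma_\psi$, and so is orthogonal to $v$. Hence $d(s)=o(s)$. Applying (i) at $\psi_s$, and using $\|z_s-z\|\le2s$, gives
$$s\,d'(s)-d(s)=\langle n_s,z_s-z\rangle\le2Ks^2 .$$
On the set where $d=0$, we have $d'=0$ almost everywhere. So $(d/s)'\le2K$ almost everywhere, and integration gives (ii).

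Finally, let $\psi_n\to\psi$, and pass to a subsequence along which $\Sigma_{\psi_n}$ has fixed dimension and converges to a subspace $\Sigma'$. Both $\Sigma'$ and $\Sigma_\psi$ satisfy (i) and (ii) at $z$.

Suppose that a subspace $V$ satisfies (i) and that $V'$ satisfies (ii). For $u\in V$ and a unit vector $v\perp V'$, inserting $z'=z+sv+O(s^2)$ into (i) gives $\langle u,v\rangle=0$. Thus $V\subset V'$. Using this in both directions yields $\Sigma'=\Sigma_\psi$. ∎

### A.2 Proof of Proposition 2

Let $A=\operatorname{span}\phi$. By the uniqueness of (1), distinct flags in $A$ generate disjoint open cones. These cones have finitely many shapes, so their number is bounded independently of $\phi$.

Remove an element $e_i$ from a flag in $A$, leaving a chain $\psi$, and apply Lemma 2 to $-e_i\in\Sigma_\psi$. The resulting chain is longer than $\psi$, because $e_i\notin\operatorname{span}\psi$. It is therefore a flag $\psi\cup\{e'\}$, and
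$$-e_i\in ce'+\operatorname{span}\psi\quad\text{for some }c>0.$$
So $e'$ lies in $A$, on the other side of $\operatorname{span}\psi$. Every wall can thus be crossed.

Consider the union of the closed cones of the flags reachable from $\phi$. It is closed and has nonempty interior. Its boundary in $A$ lies in finitely many subspaces of codimension two, which do not disconnect $A$. The union is therefore $A$, and by disjointness every flag in $A$ is reachable.

In a wall crossing, the level of $e'$ determines its norm and its inner products with $\psi$. Together with its side, these determine $e'$. So $\mathcal S$ takes finitely many values as $\phi$ varies.

Each value is taken on a closed set. Indeed, if $\phi_n\to\phi$ with a common $\mathcal S$, then the $\phi S$ for $S\in\mathcal S$ are flags whose cones cover $\operatorname{span}\phi$, which leaves no room for another flag. Hence $\mathcal S$ is constant on the connected set $\Phi_0$. ∎

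### A.3 Proof of Proposition 3

**First-order regularity.** By Lemma 1(b) and the maximality of $r$, the map $(\phi,t)\mapsto\phi t$, for flags $\phi$ and $t\in(0,\infty)^r$, is a homeomorphism onto an open set. Let $U_0$ be the component corresponding to $\Phi_0$, and let $\ell_1<\dots<\ell_r$ be its levels.

On $U_0$ write $w=\sum_it_i(w)e_i(w)$. By Lemma 1(c),
$$e_i=\nabla R_{\ell_i},\qquad t=(\phi^\top\phi)^{-1}(R_{\ell_1},\dots,R_{\ell_r})^\top,\tag{5}$$
where $\phi^\top\phi$ is constant. If $t_i(w),t_i(w')>\delta>0$, monotonicity of $\nabla R_{\ell_i}$ at the points $w-\delta e_i(w)$ and $w'-\delta e_i(w')$ gives
$$\delta\|e_i(w)-e_i(w')\|\le\|w-w'\|.$$
So the $e_i$ are locally Lipschitz, and differentiable almost everywhere.

Let $w=\phi t$ be a point where they are all differentiable. The matrices $H_i=De_i(w)$ are Hessians of convex functions, hence symmetric and positive semidefinite. Put $H(x)=\sum_ix_iH_i$. We claim that
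$$\dim\ker H(x)=\dim\Sigma_{\operatorname{ch}(\phi x)}\qquad\text{for all }x\in\mathbb R^r.\tag{6}$$

**The claim for $x\ge0$.** Let $J=\{j:x_j>0\}$, $\psi=\{e_j:j\in J\}$, $z=z_\psi$ and $H_J=\sum_{j\in J}H_j$. Positivity gives $\ker H(x)=\ker H_J$.

The map $\sum_{j\in J}e_j(\cdot)$ takes values in $Z$. By Lemma 3(i), the range of its derivative $H_J$ is orthogonal to $\Sigma_\psi$. By symmetry, $\Sigma_\psi\subset\ker H_J$.

Now let $v\perp\Sigma_\psi$ be a unit vector, and note that $v\perp w$. Lemma 3(ii) provides $z'=z+sv+O(s^2)$ in $Z$. The function $g=\sum_{j\in J}R_{\ell_j}$ dominates $\langle z',\cdot\rangle$, and satisfies $g(w)=\langle z,w\rangle$ and $\nabla g(w)=z$. Therefore
$$\tfrac{\varepsilon^2}2\langle H_Jv,v\rangle+o(\varepsilon^2)=g(w+\varepsilon v)-\langle z,w+\varepsilon v\rangle\ge\langle z'-z,w+\varepsilon v\rangle\ge\varepsilon s-O(s^2).$$
Taking $s$ to be a small fixed multiple of $\varepsilon$ gives $\langle H_Jv,v\rangle>0$. So $\ker H_J=\Sigma_\psi$.

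**The claim for all $x$.** By Proposition 2, write $x=Sc$ with $S\in\mathcal S$ and $c\ge0$. The map $\phi\mapsto\phi S$ sends $\Phi_0$ into a component $\Phi_1$. By Proposition 2 applied to $\Phi_1$, it has the inverse $\phi'\mapsto\phi'S^{-1}$. Hence $\Theta(\phi t)=\phi St$ is a locally bi-Lipschitz homeomorphism from $U_0$ onto the corresponding open set $U_1$.

The map $\Theta$ is differentiable at $w$, and its derivative is invertible because $\Theta$ is bi-Lipschitz. So $\Theta^{-1}$ is differentiable at $\Theta(w)$. The flag on $U_1$ satisfies $\phi'\circ\Theta=\phi S$, so it is differentiable at $\Theta(w)$. Writing $H'$ for its derivatives there,
$$H(x)=H'(c)\,D\Theta(w).$$
The previous case, applied on $U_1$, proves (6).

**Constant curvatures.** For fixed $x$, the chain $\operatorname{ch}(\phi x)$ varies continuously with $\phi\in\Phi_0$, by Proposition 2. By Lemma 3, the right side of (6) is then a number $r+m(x)$ independent of $\phi$.

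The case $x=\mathbf 1$ shows that every $H_i$ vanishes on $\operatorname{span}\phi$, and hence preserves $T=(\operatorname{span}\phi)^\perp$. By (5), the derivative of $t$ vanishes on $T$. Differentiating $w=\sum_it_i(w)e_i(w)$ therefore gives $H(t)=I$ on $T$. Consequently,
$$\kappa\text{ is an eigenvalue of }H(x)|_T\text{ with multiplicity }m(x-\kappa t).\tag{7}$$

**Smoothness.** Fix one point of differentiability, and let $H^0(x)$ denote the restriction of $H(x)$ to $T$ at that point. For any $t>0$, $H^0(t)$ is positive definite. The operator $H^0(t)^{-1}H^0(x)$ is then diagonalizable, with the multiplicities given in (7). Taking traces,
$$\Delta R_{\ell_i}(w)=\operatorname{tr}\big(H^0(t(w))^{-1}H^0_i\big)\qquad\text{for almost every }w\in U_0.$$
Since $\nabla R_{\ell_i}$ is locally Lipschitz, this holds in the sense of distributions. By (5), the right side is a smooth function of $R_{\ell_1},\dots,R_{\ell_r}$. Repeated use of interior Schauder regularity shows that these functions are $C^\infty$ on $U_0$.

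Thus $L=\{w\in U_0:t(w)=\mathbf 1\}$ is a level set of a smooth submersion. It is compact and connected, it lies on a sphere, and its normal space is $\operatorname{span}\phi$. The derivative of the normal field $\phi x$ along $L$ is $H(x)|_T$. It preserves $T$ and, by (7), has constant eigenvalues. This is Definition 2. ∎

### A.4 Proof of Proposition 4

We may take $c=0$ and $w^\star=0$. Let $B=\bigcup_q\iota_qP$. By (T2), $\iota_q^\top B=P$ for every $q$, so $R=h_B$. The set $B$ is convex: any point of $\operatorname{conv}B$ equals $\iota_q\xi$ for some $q$ and $\xi$, and applying $\iota_q^\top$ gives $\xi\in P$.

For $w=\iota_qx$ and $\eta=\iota_q\xi$, we have
$$\eta\in\partial R(w)\iff\xi\in\partial h_P(x).$$
Every pair with $\eta\in\partial R(w)$ has this form. Indeed, $w$ maximizes $\langle\eta,\cdot\rangle$ on its leaf, so (T3) applies.

Let $e_P(x)$ be the least-norm point of $\partial h_P(x)$. The contraction $\iota_q^\top$ maps $\partial R(w)$ into $\partial h_P(x)$, so
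$$e(w)=\iota_qe_P(x)\quad\text{whenever }w=\iota_qx.\tag{8}$$

We use an elementary observation. Suppose a convex set $D$ is the union of its intersections with some subspaces $A$, and one point $e$ lies in every $\operatorname{ri}(D\cap A)$. Then every segment of $D$ ending at $e$ extends beyond $e$. Hence $e\in\operatorname{ri}D$, and $A\cap\operatorname{ri}D=\operatorname{ri}(D\cap A)$ for each $A$.

Apply this to $D=\partial R(w)$ and the sections through $w$. By (8) and well-centredness, we obtain (IC) and
$$\eta\in\operatorname{ri}\partial R(w)\iff\xi\in\operatorname{ri}\partial h_P(x).\tag{9}$$

Next take $D=\partial R^*(\eta)$ and the sections through $\eta$. Let $e$ be the least-norm point of the smallest face of $B$ containing $\eta$. Given $\eta=\iota_q\xi$, choose $x'$ with $\xi\in\operatorname{ri}\partial h_P(x')$. By (8) and (9), $e=\iota_qe_P(x')$.

Polyhedral functions are mirror-stratifiable (Fadili et al., 2018, Proposition 2), so Proposition 1(i) applies to $h_P$. It places $e_P(x')$ in the relative interior of the normal cone $N_P(\xi)$. The observation now gives
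$$w\in\operatorname{ri}\partial R^*(\eta)\iff x\in\operatorname{ri}N_P(\xi).\tag{10}$$

For each face $f$ of $P$, taken up to $W$, define
$$M_f=\bigcup_q\iota_q\operatorname{ri}N_P(f),\qquad M_f^*=\bigcup_q\iota_q\operatorname{ri}f .$$
By (T1), these sets partition $\mathbb R^p$ and $B$ respectively. Since $L$ is compact, their closures are obtained by omitting "ri". They are therefore stratifications, ordered oppositely by inclusion of faces up to $W$.

By (9) and (10), $\mathcal J_R(M_f)=M_f^*$ and $\mathcal J_{R^*}(M_f^*)=M_f$, so $R$ is mirror-stratifiable. Finally, (8) shows that $\mathcal E_I=\operatorname{dist}(0,f)^2$ on $M_f$, so the identity is ideal. ∎
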